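\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\title{\LARGE\bf Output Feedback Control of the One-Phase Stefan Problem\\ in Any Dimension from the Interface Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs an observer and a boundary output feedback law for the one-phase Stefan problem with known constant coefficients in a smooth bounded domain of any dimension. Only the region occupied by the liquid is measured. No regularity of the interface and no pointwise bound on the initial temperature are assumed. While a known positive volume remains solid, the observer recovers the temperature from exact data at every positive time, using infinitely many corrections near the initial time. For unforced solutions with too little heat to melt the body, the temperature at time $\tau\le1$ depends Lipschitz continuously in $L^1$ on the past liquid regions, with a constant $e^{C/\tau}$ of optimal form. The controller uses a nonnegative flux that cannot concentrate at points. If the unforced melt stays in a prescribed set $K$ whose complement has positive volume, then with exact data the controller keeps the melt in $K$, melts as much of $K$ as is possible with knowledge of the initial temperature, and gives exponential convergence. Small measurement errors of known size $\eps$ cause an overshoot and a loss of volume of order $\eps$. A modified law has no overshoot if the unforced melt is known to stay away from the complement of $K$.
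\end{abstract}

\section{INTRODUCTION}
In casting, thermal storage and the thawing of frozen material, the melting front is often easier to see than the temperature behind it. The standard model of these processes is the Stefan problem \cite{Visintin}. When the actuator can only heat, melting is irreversible, and heat hidden in the liquid may carry the front past its target long after the heater is turned off. A controller must therefore infer this heat from the front before it acts.

For a one-dimensional slab, Koga, Diagne and Krstic \cite{KDK16,KDK19} solved this problem with a backstepping observer driven by the interface velocity. They keep the flux positive by overestimating the temperature. This requires a known bound on the initial profile, a small observer gain, and a setpoint more distant than the energy balance demands. Later observer, output feedback and safety designs \cite{Tutorial,RD,Petrus,KK26} are also one-dimensional, as is the double logarithmic stability estimate of \cite{GMT} for recovering the initial temperature from the interface. In several dimensions there are results on open-loop optimal control \cite{BH}, on controllability of a linearized model \cite{GM}, and on recovering a varying melting temperature \cite{DH}. We know of no observer or output feedback law based on the interface whose convergence has been proved there. Two obstacles are absent from the slab. The interface can become singular and change topology \cite{FRS}, and the total energy no longer determines the final shape.

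In this paper, both obstacles are overcome, for weak solutions in any dimension. Once the liquid region is measured, the enthalpy obeys a \emph{linear} heat equation on the fixed domain, and the solid acts as a distributed thermometer that always reads zero. This leads to an exact observer with a finite noise gain, and to a Lipschitz estimate of the current temperature in terms of the interface. We combine the observer with a convex description of the heating that causes no overshoot. With exact measurements, the resulting controller works whenever overshoot can be avoided at all. It reaches the best volume available to a fully informed controller with the same actuator, and its ignorance of the temperature costs only a delay that can be made arbitrarily short.

Several ingredients come from earlier work. Treating latent heat as a source is common in numerical methods \cite{Voller}, and a linear representation evaluated on the solid side is used in \cite{GMT}. Our observer relies on the spectral inequality of Burq and Moyano \cite{BM}. Its schedule follows the dyadic strategy of Lebeau and Robbiano \cite{LR}; see \cite{PWX} and \cite[Thm.~4]{BM} for impulsive versions for the linear heat equation. The description of final shapes adapts Duvaut's transformation \cite{Duvaut} and partial balayage \cite{GS}.

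Section \ref{model} presents the model, and Section \ref{state} describes what can be done when the state is known. The designs and main results are stated in Section \ref{main}. Section \ref{linear} derives the error system, Section \ref{constraints} treats the physical constraints, and Section \ref{stability} proves the theorems. Examples and open questions follow in Sections \ref{examples} and \ref{conclusion}.

\section{Description of the Physical Process}\label{model}
The material fills a bounded, connected, smooth domain $\Omega\subset\mathbb R^d$, $d\ge1$, and the solid is at the melting temperature. Let $u$ be the excess temperature, in units in which all material constants equal one. In the liquid, $u_t=\Delta u$. The interface, on which $u=0$, advances with normal speed $|\nabla u|$. The input is the flux $\partial_\nu u=q$ on $\partial\Omega$.

We write $\|\cdot\|_p$ for the $L^p$ norm on $\Omega$ or $\partial\Omega$, and $\av{f}_I$ for the average of $f$ over a time interval $I$. For $v\in H^1=H^1(\Omega)$ and $g\in L^2(\partial\Omega)$, define $Av,Bg\in(H^1)'$ by
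\[
(Av)(\phi)=\int_\Omega\nabla v\cdot\nabla\phi,\qquad (Bg)(\phi)=\int_{\partial\Omega}g\phi .
\]
Thus $e^{-tA}$ is the Neumann heat semigroup. In terms of the enthalpy $h=u+\chi$, the weak form of the plant is
\begin{gather}
h_t+Au=Bq,\qquad 0\le h(0)=h_0\in L^2(\Omega),\label{plant}\\
u=(h-1)^+,\qquad \chi=\min(h,1).\label{phase}
\end{gather}
Here $\chi$ is the liquid fraction. A solution with $q=0$ is called \emph{unforced}.

\begin{assum}\label{A1}
The actuator is described by a closed convex cone $\cC\subset L^2(\partial\Omega)$ of nonnegative functions, and there is $c_0$ with $\|g\|_2\le c_0\|g\|_1$ for all $g\in\cC$.
\end{assum}

This assumption is in force throughout. It covers finitely many heaters, and also a movable beam of fixed profile. An input is \emph{admissible} if $q\in L^2_{\rm loc}([0,\infty);L^2(\partial\Omega))$ and $q(t)\in\cC$. Its \emph{dose} is $G=\int_0^\infty q\,dt$. We call the dose finite if $\|G\|_1<\infty$. In that case the integral converges in $L^2(\partial\Omega)$ and $G\in\cC$.

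We use the following classical facts \cite{Friedman,Visintin,AIMT}. For each admissible input, \eqref{plant}--\eqref{phase} has a unique solution with $h\ge0$ weakly continuous in $L^2$ and $u\in L^2_{\rm loc}([0,\infty);H^1)$. The solution is nondecreasing with respect to $(h_0,q)$, and for $s\le t$,
\begin{equation}\label{energy}
\tfrac12\|u(t)\|_2^2+\int_s^t\!\|\nabla u\|_2^2\le\tfrac12\|u(s)\|_2^2+\int_s^t\!\!\int_{\partial\Omega}qu .
\end{equation}
Two unforced solutions $h,h^\circ$ satisfy Kato's inequality
\begin{equation}\label{kato}
\partial_t|h^\circ-h|+A|u^\circ-u|\le0
\end{equation}
against smooth nonnegative test functions with zero normal derivative. In particular, $\|h^\circ-h\|_1$ is nonincreasing.

Set $w(t)=\int_0^tu\,ds$ and $Q(t)=\int_0^tq\,ds$. Then
\begin{equation}\label{duvaut}
h(t)=h_0+BQ(t)-Aw(t),
\end{equation}
and hence $\|h(t)\|_1=\|h_0\|_1+\|Q(t)\|_1$.

\begin{lem}\label{basic}
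(i) $\chi(t)$ increases to a limit $\chi_\infty$, and $(1-\chi(t))u(s)=0$ for $s\le t$.

(ii) Almost everywhere, $\chi(t)=1$ on $\{w(t)>0\}$ and $h(t)=h_0$ on $\{w(t)=0\}$.

(iii) If $q=0$, then $\|u(t)\|_\infty\le C(1+t^{-d/2})\|h_0\|_1$, with $C=C(\Omega)$.
\end{lem}
\begin{proof}
The function $\chi(s)\le h(s)$ is a stationary unforced solution, so comparison gives $\chi(s)\le\chi(t)$ for $s\le t$. Since $(1-\chi(s))u(s)=0$, this proves (i) and the first part of (ii). By \eqref{duvaut}, $w(t)\in H^2_{\rm loc}$ and $\Delta w(t)=h(t)-h_0$. The Laplacian of such a function vanishes a.e.\ on its zero set, which completes (ii). If $q=0$, then $u_t+Au=-\chi_t\le0$. Thus $u(t)\le e^{-tA}u(0)$, and the heat kernel bound gives (iii).
\end{proof}

By (ii), if $\chi(0)$ is an indicator function, then so is $\chi(t)$. Measuring $\chi$ then means measuring the interface.

\section{State Feedback Control}\label{state}
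The setpoint is replaced by a measurable target $K\subset\Omega$ that contains a ball and whose complement $S=\Omega\setminus K$ has volume $|S|>0$. An admissible input is \emph{safe} if
\begin{equation}\label{safe}
\chi(t)\le1_K\qquad\text{for all }t\ge0 .
\end{equation}

\begin{assum}\label{A2}
The input $q=0$ is safe for $h_0$.
\end{assum}

By comparison, no input is safe when Assumption \ref{A2} fails. Even when it holds, the actuator may be unable to melt exactly $K$. The natural objective is therefore the volume
\begin{equation}
V^*=\sup\{\|\chi_\infty\|_1:\ q\text{ is safe for }h_0\}.
\end{equation}

Let $\cP$ be the set of pairs $(h,G)\in L^2(\Omega)\times\cC$ such that $h\ge0$, $h=0$ on $S$, and some $w\in H^1$ satisfies
\begin{equation}\label{LP}
w\ge0,\quad w=0\text{ on }S,\quad h+BG-Aw\le1_K ,
\end{equation}
the last inequality being understood in $(H^1)'$. This set is convex. For $g\in L^2(\Omega)$ and $\eta\ge0$, let $\cF_\eta(g)$ be the closure in $L^2(\partial\Omega)$ of
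\begin{equation}\label{feas}
\{G:\ (h',G)\in\cP\text{ for some }h',\ \|h'-g\|_1\le\eta\}.
\end{equation}
Testing \eqref{LP} with $1$ gives $\|G\|_2\le c_0|K|$, so $\cF_\eta(g)$ is convex and weakly compact. Among the maximizers of $\int_{\partial\Omega}G$ over $\cF_\eta(g)$, let $\Gamma_\eta(g)$ be the one of least $L^2$ norm. Put $\Gamma_\eta(g)=0$ if $\cF_\eta(g)$ is empty.

\begin{prop}\label{dose}
An admissible input is safe if and only if its dose $G$ is finite and $(h_0,G)\in\cP$. In that case $\|\chi_\infty\|_1=\|h_0\|_1+\|G\|_1$. Under Assumption \ref{A2}, every admissible input with dose $\Gamma_0(h_0)$ is safe and attains $V^*$.
\end{prop}

The proof is given in Section \ref{constraints}.

\section{Problem Statement and Main Results}\label{main}
\subsection{Problem Statement}
From now on $h_0$ is unknown. The measurement is a measurable function $Y(x,t)\in[0,1]$ with
\begin{equation}\label{noise}
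\|Y(t)-\chi(t)\|_1\le\eps\qquad\text{for all }t\ge0 .
\end{equation}
For indicator functions, $\eps$ bounds the misclassified volume. We want to estimate $u$ from $Y$, and to attain $V^*$ while respecting \eqref{safe}.

\subsection{Observer Design}
The observer is given a number $m>0$ such that
\begin{equation}\label{solid}
\int_\Omega(1-Y(t))\,dx\ge m
\end{equation}
while it runs. Fix $\tau\in(0,1]$ and a gain $\kappa\ge1$. The correction times are $t_k=2^k\tau$ for integers $k\le0$ and $t_k=(k+1)\tau$ for $k\ge0$. Put $\ell_k=t_k-t_{k-1}$ and $J_k=(t_k-\ell_k/2,t_k)$. Let $E_k$ be the span of the Neumann eigenfunctions with eigenvalues at most $\kappa^2/\ell_k^2$.

The estimates are $\hat h=\xi+\zeta$ and $\hat u=\hat h-Y$, where
\begin{gather}
\xi_t+A(\xi-Y)=Bq,\qquad\xi(0)=0,\label{obs1}\\
\zeta_t+A\zeta=0\quad\text{on }[t_{k-1},t_k),\label{obs2}\\
\zeta(t_k)=\zeta(t_k^-)-F_kR_k\av{\hat u}_{J_k}.\label{obs3}
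\end{gather}
Here $F_k=f(\ell_kA/2)$, with $f(x)=x/(e^x-1)$ and $f(0)=1$. The operator $R_k$ is the least squares fit on the measured solid,
\begin{equation}\label{fit}
R_kg=\mathop{\rm arg\,min}_{\varphi\in E_k}\int_\Omega(1-Y(t_k))(g-\varphi)^2dx .
\end{equation}
Equation \eqref{obs1} is read in the eigenfunction basis. It passes each coefficient of $Y$ through a first-order low-pass filter, so $\xi\in L^2_{\rm loc}([0,\infty);L^2)$ and the interface velocity is never used.

The \emph{$N$-th observer} takes $\zeta=0$ up to time $t_{-N}$ and applies \eqref{obs3} for $k>-N$. The \emph{limit observer} is its limit as $N\to\infty$. Both are causal.

\begin{thm}\label{T1}
There is $\kappa_0=\kappa_0(\Omega,m)$ such that the following holds for $\kappa\ge\kappa_0$, every $h_0$ and every admissible input, for as long as \eqref{solid} holds.

(i) If $Y=\chi$, the limit observer exists and $\hat u(t)=u(t)$ for every $t>0$. For $N\ge1$, $k\ge0$ and $t\ge t_k$, the $N$-th observer satisfies
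\[
\|\hat u(t)-u(t)\|_2\le e^{-\kappa^2(2^N+k)/(4\tau)}\|h_0\|_2 .
\]

(ii) Suppose that \eqref{noise} holds and $\|u(t)\|_\infty\le U(1+t^{-d/2})$ for some $U$, which need not be known. Then the limit observer exists and, with $C=C(\Omega,m,\kappa)$,
\begin{equation}\label{robust}
\|\av{\hat h-h}_{(t_k,t_{k+1})}\|_1\le e^{C/\ell_k}(1+U)\eps,\quad k\in\mathbb Z .
\end{equation}
\end{thm}

Since $\ell_k=\tau$ for $k\ge1$, the bound \eqref{robust} does not grow with time. When two true solutions are compared, the time average can be removed.

\begin{thm}\label{T2}
Let $0<m<|\Omega|$. There are $C,c>0$, depending only on $\Omega$ and $m$, with the following property. For $\tau\in(0,1]$, any two unforced solutions with $\|h_0\|_1,\|h_0^\circ\|_1\le|\Omega|-m$ satisfy
\begin{equation}\label{lip}
\|h^\circ(\tau)-h(\tau)\|_1\le e^{C/\tau}\sup_{t\le\tau}\|\chi^\circ(t)-\chi(t)\|_1 .
\end{equation}
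The best constant in \eqref{lip} is at least $c\,e^{c/\tau}$.
\end{thm}

The temperatures obey the same bound, since $|u^\circ-u|\le|h^\circ-h|$.

\subsection{Output Feedback Control}
The controller repeats a cycle of length $2\tau$, in which it first pauses and then heats. At time $2j\tau$, $j=0,1,\dots$, it restarts the limit observer with $m=|S|/2$ and $\kappa=\kappa_0$. Let $g_j$ and $\bar h_j$ be the averages of $\hat h$ and $h$ over the second half of the pause. The control law is
\begin{equation}\label{law}
q(t)=\begin{cases}0,&2j\tau\le t<(2j+1)\tau,\\ G_j/\tau,&(2j+1)\tau\le t<(2j+2)\tau,\end{cases}
\end{equation}
with $G_j=\Gamma_\eta(g_j)$. It is nonnegative by construction. Define
\[
\lambda_K=\inf\{\|\nabla v\|_2^2:\ v\in H^1,\ \|v\|_2=1,\ v=0\text{ on }S\},
\]
which is positive by Poincar\'e's inequality.

\begin{thm}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $Y=\chi$, $\eta=0$ and $\tau\in(0,1]$. The closed loop \eqref{plant}, \eqref{phase}, \eqref{law} has the following properties.

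(i) The constraint \eqref{safe} holds and $\|\chi_\infty\|_1=V^*$. In particular, if some admissible input has final phase $1_K$, then $\chi_\infty=1_K$.

(ii) The error $W(t)=\|u(t)\|_2+\|\chi(t)-\chi_\infty\|_1$ satisfies
\[
W(t)\le Ce^{-\lambda_Kt}W(0),\qquad C=C(\Omega,K,c_0,\tau).
\]

(iii) If $\chi^\circ$ is produced from $h_0$ by any admissible input with the same final phase $\chi_\infty$, then
\[
\chi^\circ(t)\le\chi(t+2\tau)\qquad\text{for all }t\ge0 .
\]
\end{thm}

Thus no input leading to the same shape melts any part of the body more than $2\tau$ earlier, even if it is computed from $h_0$.

We next allow measurement errors. Lemma \ref{basic}(iii) and \eqref{robust} with $k=-1$ give a constant $L=e^{C/\tau}\ge1$, with $C=C(\Omega,|S|)$, such that
\begin{equation}\label{Lgain}
\|g_j-\bar h_j\|_1\le L\eps
\end{equation}
whenever $\|h(2j\tau)\|_1\le|\Omega|$ and \eqref{solid} holds during the pause.

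\begin{thm}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} and \eqref{noise} hold. Take $\eta=L\eps$, and suppose that $0<\eta\le|S|/6$.

(i) The closed loop with \eqref{law} satisfies
\[
\sup_{t\ge0}\int_S\chi(t)\le2\eta,\qquad\int_K\chi_\infty\ge V^*-2\eta .
\]

(ii) Let $K_1\subset\overline\Omega$ be compact and at positive distance from $S$. There is $\delta=\delta(\Omega,K,K_1)>0$ with the following property. Suppose that the unforced solution satisfies $\chi\le1_{K_1}$ at all times, and that $\theta=2\eta/\delta\le1$. Modify \eqref{law} to deliver $(1-\theta)G_0$ in the first cycle and nothing afterwards. Then \eqref{safe} holds, and $\|\chi_\infty\|_1\ge V^*-\theta|K|$.
\end{thm}

\section{Linear Formulation on the Fixed Domain}\label{linear}
\subsection{Error System}
Since $u=h-\chi$, the plant satisfies
\begin{equation}\label{lin}
h_t+A(h-\chi)=Bq .
\end{equation}
This is \eqref{obs1} with $\chi$ in place of $Y$ and with initial value $h_0$. Put $n=Y-\chi$ and
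\[
p(t)=\int_0^te^{-(t-s)A}n(s)\,ds,\qquad z(t)=\zeta(t)-e^{-tA}h_0 .
\]
Then $p_t+Ap=n$, with all three terms in $L^2_{\rm loc}([0,\infty);L^2)$. Subtracting the Duhamel formulas for \eqref{obs1} and \eqref{lin} gives $\hat h-h=z+Ap$. Hence
\begin{equation}\label{err}
\hat h-h=z+n-p_t,\qquad\hat u-u=z-p_t .
\end{equation}
The function $z$ solves the Neumann heat equation between corrections.

For $0\le a<b\le a+1$ we have
\begin{equation}\label{pbound}
\|p(b)-p(a)\|_1\le C(\Omega)\,\eps .
\end{equation}
Indeed, the spatial mean of $n$ contributes at most $\eps$. On functions of zero mean, the $L^1$ operator norm of $e^{-tA}$ is bounded and decays exponentially, so the rest of $p$ has $L^1$ norm at most $C\eps$ at all times.

\subsection{Observer Gain}
We use the following result \cite[Thm.~1]{BM}. For each $\mu>0$ there are $C,D>0$ such that, for every measurable $\omega\subset\Omega$ with $|\omega|\ge\mu$ and every linear combination $\varphi$ of Neumann eigenfunctions with eigenvalues at most $\Lambda$,
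\begin{equation}\label{spectral}
\|\varphi\|_2\le Ce^{D\sqrt\Lambda}\|\varphi\|_{L^1(\omega)} .
\end{equation}
The constants do not depend on the shape of $\omega$. This is why singularities of the interface play no role.

\begin{lem}\label{gain}
Let $\sigma_k=1-Y(t_k)$. Under \eqref{solid}, $R_k$ is a well-defined linear projection onto $E_k$, and
\[
\|R_kg\|_2\le e^{c_1\kappa/\ell_k}\|\sigma_kg\|_1,\qquad c_1=c_1(\Omega,m).
\]
\end{lem}
\begin{proof}
The set $\omega=\{\sigma_k\ge m/(2|\Omega|)\}$ has volume at least $m/2$. By \eqref{spectral} and the Cauchy--Schwarz inequality,
\[
\|\varphi\|_2^2\le Ce^{2D\kappa/\ell_k}\int_\Omega\sigma_k\varphi^2,\qquad\varphi\in E_k .
\]
So \eqref{fit} has a unique solution $\varphi$. It is linear in $g$, and equals $g$ when $g\in E_k$. The normal equations give $\int\sigma_k\varphi^2=\int\sigma_kg\varphi\le\|\sigma_kg\|_1\|\varphi\|_\infty$. Elliptic regularity and the Sobolev embedding give $\|\varphi\|_\infty\le C(\kappa/\ell_k)^{2d}\|\varphi\|_2$. Since $\kappa/\ell_k\ge1$, constants and powers can be absorbed into the exponential.
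\end{proof}

\subsection{Observer Target System}
\begin{lem}\label{target}
Under the hypotheses of Theorem \ref{T1}(i) or (ii), and for $\kappa\ge\kappa_0(\Omega,m)$, the errors $z_k=z(t_k)$ satisfy $z_k=\Phi_kz_{k-1}+e_k$ at every correction, where $\Phi_k$ and $e_k$ do not depend on $N$ and
\begin{align}
\|\Phi_k\|_{L^2\to L^2}&\le e^{-\kappa^2/(4\ell_k)}\le e^{-1},\label{contr}\\
\|e_k\|_2&\le e^{\kappa^2/(8\ell_k)}(1+U)\eps .\label{forc}
\end{align}
In case (i), $e_k=0$.
\end{lem}
\begin{proof}
Let $M_k=(2/\ell_k)\int_{\ell_k/2}^{\ell_k}e^{-sA}ds$. On an eigenfunction with eigenvalue $\lambda$ it acts as $e^{-2x}/f(x)$, where $x=\lambda\ell_k/2$. Thus $F_kM_k=e^{-\ell_kA}$. Also $\|F_k\|\le1$. By \eqref{err},
\[
\av{\hat u}_{J_k}=M_kz_{k-1}+r_k,\qquad r_k=\av{u-p_t}_{J_k}.
\]
So \eqref{obs3} gives the recursion, with
\[
\Phi_k=e^{-\ell_kA}-F_kR_kM_k,\qquad e_k=-F_kR_kr_k .
\]
The operator $\Phi_k$ vanishes on $E_k$. On the orthogonal complement of $E_k$, both $M_k$ and $e^{-\ell_kA}$ have norm at most $e^{-\kappa^2/(2\ell_k)}$. Lemma \ref{gain} therefore yields
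\[
\|\Phi_k\|\le\big(1+|\Omega|^{1/2}e^{c_1\kappa/\ell_k}\big)e^{-\kappa^2/(2\ell_k)} .
\]

By Lemma \ref{basic}(i), $\sigma_k\av u_{J_k}=-n(t_k)\av u_{J_k}$. If $n=0$, it follows that $\sigma_kr_k=0$ and $e_k=0$. In case (ii), we use \eqref{pbound} and the fact that $t\ge\ell_k/2$ on $J_k$ to get
\[
\|\sigma_kr_k\|_1\le C\big(U\ell_k^{-d/2}+\ell_k^{-1}\big)\eps .
\]
Hence, for some $c_2=c_2(\Omega,m)$,
\[
\|\Phi_k\|\le e^{(c_2\kappa-\kappa^2/2)/\ell_k},\quad\|e_k\|_2\le e^{c_2\kappa/\ell_k}(1+U)\eps .
\]
It suffices to take $\kappa_0=\max(2,8c_2)$.
\end{proof}

\section{Physical Constraints}\label{constraints}
We first show that the final phase depends on the input only through its dose. Call $(\rho,w)$ a \emph{terminal pair} for $(h_0,G)$ if $0\le\rho\le1$, $0\le w\in H^1$, and
\begin{equation}\label{terminal}
\rho=h_0+BG-Aw,\qquad(1-\rho)w=0 .
\end{equation}
Testing with $1$ gives $\|\rho\|_1=\|h_0\|_1+\|G\|_1$.

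\begin{lem}\label{final}
(i) If $(\rho,w)$ and $(\rho',w')$ are terminal pairs for $(h_0,G)$ and $(h_0',G')$, then
\[
\|\rho-\rho'\|_1\le\|h_0-h_0'\|_1+\|G-G'\|_1 .
\]
In particular $\rho$ is unique. We denote it by $\Pi(h_0,G)$.

(ii) Suppose that an admissible input has finite dose $G$ and that $\chi_\infty\not\equiv1$, as is the case if $\|h_0\|_1+\|G\|_1<|\Omega|$. Then $w(t)$ increases to some $w_\infty$, and $(\chi_\infty,w_\infty)$ is a terminal pair for $(h_0,G)$.

(iii) If $\Pi(h_0,G)=\Pi(h_0,G')\not\equiv1$, then $G=G'$.

(iv) Let $\bar h$ be the average of the unforced solution over a bounded interval $I$. If $G\in\cC$ and $\|h_0\|_1+\|G\|_1<|\Omega|$, then $\Pi(\bar h,G)=\Pi(h_0,G)$.
\end{lem}
\begin{proof}
(i) Let $v=w-w'$. Where $v>0$ we have $\rho=1\ge\rho'$, and where $v<0$ we have $\rho'=1\ge\rho$. Test the difference of the two equations with $\max(-1,\min(1,v/a))$, drop the nonnegative gradient term, and let $a\downarrow0$. This gives
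\[
\int_{\{v\ne0\}}|\rho-\rho'|\le\int_{\{v\ne0\}}|h_0-h_0'|+\|G-G'\|_1 .
\]
Since $v\in H^2_{\rm loc}$, we have $\rho-\rho'=h_0-h_0'$ a.e.\ on $\{v=0\}$.

(ii) All $w(t)$ vanish on $\{\chi_\infty<1\}$, which has positive volume. Test \eqref{duvaut} with $w(t)$ and use $h(t)\ge0$. The Poincar\'e and trace inequalities then bound $w(t)$ in $H^1$, uniformly in $t$. So $w(t)$ converges to some $w_\infty$, monotonically and weakly in $H^1$, and $(1-\chi_\infty)w_\infty=0$. Since $\int_0^\infty\|u\|_1dt=\|w_\infty\|_1<\infty$, we have $h(t)\to\chi_\infty$ in $L^1$ along a sequence $t\to\infty$. Now pass to the limit in \eqref{duvaut}, with test functions in $C^\infty(\overline\Omega)$.

(iii) Here $A(w-w')=B(G-G')$. So $w-w'$ is harmonic in $\Omega$ and vanishes on $\{\rho<1\}$, which has positive volume. By analyticity $w=w'$, and hence $G=G'$.

(iv) Apply (ii) to an input that vanishes until the end of $I$ and then delivers $G$. We have $\bar h=h_0-A\av w_I$ and $0\le\av w_I\le w_\infty$. Thus $(\chi_\infty,w_\infty-\av w_I)$ is a terminal pair for $(\bar h,G)$.
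\end{proof}

\noindent\emph{Proof of Proposition \ref{dose}:}
We show that both conditions are equivalent to
\begin{equation}\label{third}
\|h_0\|_1+\|G\|_1\le|K|\quad\text{and}\quad\Pi(h_0,G)\le1_K .
\end{equation}
A safe input remains safe when it is switched off at any time $t$. Lemma \ref{final}(ii) then gives $\|h_0\|_1+\|Q(t)\|_1\le|K|$. So the dose is finite, and a second use of Lemma \ref{final}(ii) gives \eqref{third} and the formula for $\|\chi_\infty\|_1$.

If \eqref{third} holds, the terminal $w$ vanishes on $S$, so $h_0=\rho=0$ a.e.\ on $S$. Thus $(h_0,G)\in\cP$.

Finally, let $(h_0,G)\in\cP$, and let $w_*$ satisfy \eqref{LP}. By \eqref{duvaut} and $Q(t)\le G$, the function $v(t)=w(t)-w_*$ satisfies $v_t+Av\le1-\chi$ and $v(0)\le0$. Moreover $(1-\chi)v^+=0$ by Lemma \ref{basic}(ii). Testing with $v^+$ gives $v\le0$. Hence $w(t)=0$ on $S$, so $h(t)=h_0=0$ there, and the input is safe.

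By Lemma \ref{final}(i), the set of $G\in\cC$ satisfying \eqref{third} is closed. It therefore equals $\cF_0(h_0)$, which proves the last assertion. \hfill$\blacksquare$

\smallskip
From \eqref{third} and Lemma \ref{final}(iv) we also obtain
\begin{equation}\label{same}
\cF_0(\bar h_j)=\cF_0(h(2j\tau)).
\end{equation}
The next lemma says that a little extra heat cannot carry the front across a fixed gap.

\begin{lem}\label{margin}
Let $K_1$ be as in Theorem \ref{T4}. There is $\delta>0$ with the following property. If $0\le r\in L^2(\Omega)$ vanishes outside $K_1$ and $\|r\|_1\le\delta$, then some $0\le w_r\in H^1$ vanishing on $S$ satisfies $1_{K_1}+r-Aw_r\le1_K$.
\end{lem}
\begin{proof}
Choose $0\le\psi\in C^\infty(\overline\Omega)$ with $\partial_\nu\psi=0$, equal to $1$ near $K_1$ and to $0$ near $\overline S$. Such a function is obtained by applying $e^{-tA}$, for small $t$, to a continuous cutoff and composing with a smooth step.

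The Neumann function $\mathcal N$, with $A\mathcal N(\cdot,y)=\delta_y-1/|\Omega|$, is bounded below and smooth off the diagonal of $\overline\Omega\times\overline\Omega$. Let $v_0\in C^1(\overline\Omega)$ solve $Av_0=1/|\Omega|-1_S/|S|$, with its additive constant chosen so that $\mathcal N(x,y)+v_0(x)\ge0$. Put
\[
v(x)=\int_\Omega\big(\mathcal N(x,y)+v_0(x)\big)r(y)\,dy .
\]
Then $0\le v\in H^2$ and $Av=r-\|r\|_11_S/|S|$. On the support of $\nabla\psi$ we have $|v|+|\nabla v|\le C\|r\|_1$. For $w_r=\psi v$,
\[
r-Aw_r=2\nabla\psi\cdot\nabla v+v\Delta\psi .
\]
The right side vanishes on $K_1\cup S$, and is at most $1$ if $\delta$ is small.
\end{proof}

\section{Stability Analysis}\label{stability}
\subsection{The Observer: Proof of Theorem \ref{T1}}
For the $N$-th observer, $\|z_{-N}\|_2\le\|h_0\|_2$ and
\begin{equation}\label{sum}
z_k=\Phi_k\cdots\Phi_{1-N}z_{-N}+\sum_{j=1-N}^k\Phi_k\cdots\Phi_{j+1}e_j .
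\end{equation}
By \eqref{contr}, the first term tends to zero as $N\to\infty$. If $Y=\chi$, then $p=0$ and all $e_j$ vanish. Part (i) follows from \eqref{err} and \eqref{contr}, since $\ell_{1-N}=2^{-N}\tau$ and $\ell_j=\tau$ for $j\ge1$.

In case (ii), the bound \eqref{forc} blows up as $j\to-\infty$, but each error is damped by the next correction. Indeed, $\ell_{j+1}\le2\ell_j$, so \eqref{contr} and \eqref{forc} give
\[
\|\Phi_{j+1}e_j\|_2\le(1+U)\eps .
\]
Every further factor has norm at most $e^{-1}$. So the series in \eqref{sum} converges as $N\to\infty$, and the limit satisfies
\begin{equation}\label{zbound}
\|z(t)\|_2\le\big(e^{\kappa^2/(8\ell_k)}+2\big)(1+U)\eps
\end{equation}
for $t_k\le t<t_{k+1}$. Averaging \eqref{err} over this interval and using \eqref{noise} and \eqref{pbound} gives \eqref{robust}. \hfill$\blacksquare$

\subsection{Lipschitz Stability: Proof of Theorem \ref{T2}}
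Let $\eps$ be the supremum in \eqref{lip}. Run the limit observer with $q=0$, $Y=\chi^\circ$ and $\kappa=\kappa_0$. Condition \eqref{solid} holds because $\|\chi^\circ\|_1\le|\Omega|-m$. By Theorem \ref{T1}(i), the observer returns $u^\circ$. It is also a noisy observer of $h$, with $U=C|\Omega|$ by Lemma \ref{basic}(iii). On $I=(\tau/2,\tau)$, \eqref{err} and \eqref{zbound} therefore give
\[
u^\circ-u=z-p_t,\qquad\|z(t)\|_2\le e^{C/\tau}\eps .
\]

The singular integral $n\mapsto p_t$ is not bounded on $L^1$. It is, however, of weak type $(1,1)$ on $\Omega\times(0,1)$, by Calder\'on--Zygmund theory and the Gaussian bounds for the Neumann heat kernel and its derivatives; see \cite{HP}. By Kolmogorov's inequality,
\[
\int_0^\tau\!\!\int_\Omega|p_t|^{1/2}\le C\eps^{1/2}.
\]
The same bound holds for $\tilde p_t$, where $\tilde p$ is defined like $p$ with $|n|$ in place of $n$. We upgrade these bounds to $L^1$ by means of a subsolution.

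Both $u$ and $\chi$ are nondecreasing functions of $h$. Hence $y=|h^\circ-h|$ equals $|u^\circ-u|+|n|$. Define
\[
Z=y-A\tilde p=|z-p_t|+\tilde p_t\in L^2(\Omega\times(0,\tau)).
\]
The preceding bounds give
\begin{equation}\label{half}
\mathcal I:=\int_I\!\int_\Omega|Z|^{1/2}\le e^{C/\tau}\eps^{1/2}.
\end{equation}
By \eqref{kato}, $y_t+Ay\le A|n|$, and therefore $Z_t+AZ\le0$. For times $s<t$ outside a null set, it follows that $Z^+(t)\le e^{-(t-s)A}Z^+(s)$. So $a(t)=\|Z^+(t)\|_1$ is nonincreasing, and
\begin{equation}\label{smooth}
\|Z^+(t)\|_\infty\le C(t-s)^{-d/2}a(s).
\end{equation}
Moreover, $a(t)\ge\int_\Omega Z(t)=\|y(t)\|_1\ge\|y(\tau)\|_1$.

Let $\gamma=2+d/2$, and let $a_*<\infty$ be the essential supremum of $(t-\tau/2)^\gamma a(t)$ over $I$. Fix $t\in I$ and put $l=t-\tau/2$. Using \eqref{smooth} with $s-\tau/2\in(l/8,l/4)$, we find $Z^+\le Cl^{-d/2-\gamma}a_*$ on $\Omega\times(t-l/2,t)$. Hence
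\[
a(t)\le\frac2l\int_{t-l/2}^t\int_\Omega Z^+\le Cl^{-\gamma}a_*^{1/2}\,\mathcal I .
\]
Thus $a_*\le C\mathcal I^2$. Since $\|y(\tau)\|_1\le(2/\tau)^\gamma a_*$, \eqref{half} proves \eqref{lip}.

For the lower bound, take a small ball $O$ with closure in $\Omega$ and a small nonzero $0\le r\in C_c^\infty(O)$. Let $h_0=1_O$, which is stationary, and $h_0^\circ=1_O+r$. Comparison and conservation of energy give $\|h^\circ(t)-h(t)\|_1=\|r\|_1$. In $O$, the temperature $u^\circ$ is a nonnegative solution of the heat equation. It dominates the Dirichlet solution in $O$ with initial value $r$, whose mass is at least $(1-Ce^{-c/t})\|r\|_1$. Therefore
\[
\|\chi^\circ(t)-\chi(t)\|_1=\|r\|_1-\|u^\circ(t)\|_1\le Ce^{-c/t}\|r\|_1 ,
\]
which proves the claim after decreasing $c$. \hfill$\blacksquare$

\begin{remark}
On $[0,\tau]$, the measurement $Y=1_O$ is consistent with both of these solutions at the error level $Ce^{-c/\tau}\|r\|_1$. Any estimator errs by at least $\|r\|_1/2$ on one of them. So no design can improve the form $e^{C/\tau}$ of the gain in \eqref{Lgain}.
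\end{remark}

\subsection{The Closed Loop: Proof of Theorem \ref{T3}}
(i) Assumption \ref{A2} gives \eqref{solid} during the first pause. By Theorem \ref{T1}(i) and \eqref{same}, $g_0=\bar h_0$ and $G_0=\Gamma_0(h_0)$. By Proposition \ref{dose}, delivering $G_0$ and nothing more is safe and attains $V^*$.

Let $j\ge1$, and suppose that no heat has been added since the first cycle. Then the same argument applies in cycle $j$, so $G_j$ is a safe dose for $h(2j\tau)$. Delivering it gives a safe input for $h_0$ with final volume $V^*+\|G_j\|_1$. Hence $G_j=0$, and (i) follows by induction.

(ii) Since $u(t)=0$ on $S$, the trace and Poincar\'e inequalities give $\int_{\partial\Omega}qu\le C\|q\|_2\|\nabla u\|_2$. Thus \eqref{energy} yields
\[
\|u(t)\|_2^2\le\|u(0)\|_2^2+C\|G_0\|_2^2/\tau .
\]
Also $\|G_0\|_1=\|\chi_\infty\|_1-\|h_0\|_1\le W(0)$. With Assumption \ref{A1} and the monotonicity of $\chi$, this gives $W(t)\le CW(0)$ on $[0,2\tau]$.

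For $t\ge2\tau$ we have $q=0$ and $\|\nabla u\|_2^2\ge\lambda_K\|u\|_2^2$. Then \eqref{energy} gives $\|u(t)\|_2\le e^{-\lambda_K(t-2\tau)}\|u(2\tau)\|_2$. Conservation of energy gives $\|\chi_\infty-\chi(t)\|_1=\|u(t)\|_1$, which completes (ii).

(iii) The competing input is safe, since $\chi^\circ(t)\le\chi_\infty\le1_K$. Its dose is therefore finite, and equals $G_0$ by Lemma \ref{final}(iii). By \eqref{duvaut}, the function $v(t)=w^\circ(t)-w(t+2\tau)$ satisfies $v(0)\le0$ and
\[
v_t+Av+\chi^\circ(t)-\chi(t+2\tau)=B(Q^\circ(t)-G_0)\le0 .
\]
Where $v>0$ we have $\chi^\circ(t)=1$, so testing with $v^+$ gives $v\le0$. By Lemma \ref{basic}(ii), $\chi(t+2\tau)=1$ where $w^\circ(t)>0$. Elsewhere $\chi^\circ(t)=\chi(0)\le\chi(t+2\tau)$. \hfill$\blacksquare$

\begin{remark}
The later cycles matter when the actuator is imperfect. Suppose that it delivers only $b_jG_j$, with unknown $b_j\in[b,1]$ and $b>0$. The observer is unaffected, since it runs only during pauses. By Proposition \ref{dose}, a dose $G$ is safe after cycle $j$ exactly when $b_jG_j+G$ is safe before it. Hence $(1-b_j)G_j$ is an optimal dose after cycle $j$, and $\|G_{j+1}\|_1=(1-b_j)\|G_j\|_1$. Theorem \ref{T3}(i) therefore remains true.
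\end{remark}

\subsection{Measurement Errors: Proof of Theorem \ref{T4}}
(i) Write $h^{(j)}=h(2j\tau)$. We prove by induction that
\begin{equation}\label{ind}
\|h^{(j)}\|_1\le|K|+2\eta,\qquad\int_S\Pi(h^{(j)},0)\le2\eta .
\end{equation}
For $j=0$ this follows from Assumption \ref{A2} and \eqref{third}. Assume it for $j$. During the next pause,
\[
\int_\Omega(1-Y)\ge|S|-2\eta-\eps\ge|S|/2 ,
\]
so \eqref{Lgain} gives $\|g_j-\bar h_j\|_1\le\eta$.

Let $G$ and $h'$ be as in \eqref{feas} with $g=g_j$. Then $\|h'-\bar h_j\|_1\le2\eta$, and the pair $(h',G)$ satisfies \eqref{third}. By Lemma \ref{final}(i) and (iv),
\[
\|h^{(j)}\|_1+\|G\|_1\le|K|+2\eta,\quad\int_S\Pi(h^{(j)},G)\le2\eta .
\]
These inequalities pass to the closure, so they hold for $G=G_j$. If $\cF_\eta(g_j)$ is empty, they hold for $G_j=0$ by \eqref{ind}. Finally, $\Pi(h^{(j+1)},0)=\Pi(h^{(j)},G_j)$, because both are the final phase when heating stops after cycle $j$. This completes the induction.

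The first bound in (i) follows, since $\chi(t)\le\Pi(h^{(j)},0)$ for $t\le2j\tau$. For the second, \eqref{same} shows that $\Gamma_0(h_0)\in\cF_\eta(g_0)$, with $h'=\bar h_0$. Thus
\begin{equation}\label{enough}
\|h_0\|_1+\|G_0\|_1\ge V^* .
\end{equation}
By \eqref{ind} and Lemma \ref{final}(ii), $\|\chi_\infty\|_1\ge V^*$. At most $2\eta$ of this volume lies in $S$.

(ii) Take $\delta$ from Lemma \ref{margin}. Let $G$ and $h'$ be as in \eqref{feas} with $g=g_0$, and put $r=(\bar h_0-h')^+/\theta$. Since $\bar h_0$ vanishes outside $K_1$, so does $r$, and $\|r\|_1\le2\eta/\theta=\delta$.

Let $(\rho,w)$ be a terminal pair for $(\bar h_0,0)$. By Lemma \ref{final}(iv), $\rho\le1_{K_1}$, and so $w=0$ on $S$. Then
\[
\bar h_0+r-A(w+w_r)=\rho+r-Aw_r\le1_K ,
\]
which shows that $(\bar h_0+r,0)\in\cP$. The set $\cP$ is convex and is preserved when $h$ is decreased to a smaller nonnegative function. Since
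\[
\bar h_0\le(1-\theta)h'+\theta(\bar h_0+r),
\]
we obtain $(1-\theta)G\in\cF_0(\bar h_0)=\cF_0(h_0)$. This set is closed, so $(1-\theta)G_0$ is a safe dose. The volume bound follows from \eqref{enough} and $\|G_0\|_1\le|K|$. \hfill$\blacksquare$

\section{Examples}\label{examples}
\subsection{The Slab}
Let $\Omega=(0,X)$ and $K=(0,s_r)$ with $s_r<X$, and place the heater at $x=0$. Let $h_0=1_{(0,s_0)}+u_0$, with $u_0\ge0$ supported in $[0,s_0]$. Suppose that $E=s_0+\|u_0\|_1+G<X$. The solution of $w''=1_{(0,E)}-h_0$ that vanishes on $[E,X)$ is nonincreasing and has $-w'(0)=G$. Hence $\Pi(h_0,G)=1_{(0,E)}$.

Assumption \ref{A2} thus reduces to the energy condition $s_0+\|u_0\|_1\le s_r$, and $\Gamma_0(h_0)=s_r-s_0-\|u_0\|_1$. In this notation, the state feedback recalled in \cite{KDK16} is $q=c\,\Gamma_0(h(t))$. Theorem \ref{T3} gives convergence to $s_r$ at the rate $\pi^2/(4s_r^2)$ under the energy condition alone.

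\subsection{Completing an Interrupted Process}
In any dimension, suppose that a dose $G^\sharp\in\cC$ turns a reference state into the shape $K$. Suppose that heating has already taken place for an unknown time, on an unknown schedule, with accumulated dose $Q$ such that $G^\sharp-Q\in\cC$. By Lemma \ref{final}, $K$ is still reachable from the present state. With exact measurements, Theorem \ref{T3} shows that \eqref{law} finishes melting exactly $K$ and nothing else. By Lemma \ref{final}(iii), it recovers the missing dose $G^\sharp-Q$ at almost every point of the wall, after watching the front for time $\tau$.

\section{Conclusions and Future Works}\label{conclusion}
For the one-phase Stefan problem in any dimension, the liquid region carries enough information to recover the current temperature stably, provided that some solid remains. With exact measurements and an actuator satisfying Assumption \ref{A1}, output feedback attains the best overshoot-free volume whenever overshoot is avoidable. Small measurement errors degrade this performance linearly.

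The results assume known coefficients, a solid at the melting temperature, and a view of the whole interface. They impose no upper bound on the flux, which is of order $1/\tau$. The convex program defining $\Gamma_\eta$ is infinite-dimensional, and we have neither analyzed its discretization nor run simulations. Stable estimation from a partial view of the interface, and the effect of convection in the liquid, are natural next questions.

\end{document}
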